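# WORK–CALL TRADE-OFFS IN LOOPED TRANSFORMERS WITH UNRESTRICTED NUMERICAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped Transformer spends test-time compute by repeatedly applying one block to an array of numerical states. For hard attention, recent work determines the fewest calls needed for parity under joint budgets on work, workspace, and row-cost imbalance. It assumes that each row retains only constantly many input-dependent bits, and it leaves full numerical state open. We settle that case: the same frontier holds, and its lower bound survives unlimited width, precision, and local computation. In particular, balanced loops with work of order $n\log n$ need $\Theta(\log n/\log\log\log n)$ calls. We then determine the frontier for every symmetric Boolean function under local input encoding, and for every nontrivial finite group. For parity and majority we also find its dependence on a growing number of heads. The main tool shows that hard attention over $q$ sources multiplies probabilistic degree by only a polylogarithm of $q$, whatever the sources store and however the query chooses them.

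## 1 INTRODUCTION

Looped Transformers perform more computation at inference by reusing a block of layers (Dehghani et al., 2018; Saunshi et al., 2025). One use of the block is a *call*, and the positions it updates are *rows*. A call may be cheap or expensive, depending on how many sources its attention heads examine. The natural efficiency question is therefore how few calls a given amount of work can buy.

**A frontier with a state restriction.** Anonymous (2026, Theorem 8) answers this question for parity under hard attention. With work $B$, at most $M$ rows, and row-cost imbalance at most $\kappa$, the optimal number of calls is

$$\Theta\left(\frac nM+\max\left\{\frac{\log n}{\log\log n},\ \frac{\log n}{\log(2+\log(2+\kappa B/n))}\right\}\right).\tag{1}$$

That theorem assumes a *finite retained payload*: between calls, a row keeps only $O(1)$ input-dependent bits. This excludes rows that remember a count or the address selected by a head. Without the assumption, the known bounds at $M=n$, $\kappa=1$, and $B=Kn\log n$ are $\Omega(\log n/\log\log n)$ and $O(\log n/\log\log\log n)$. Appendix E.5 of that paper poses this gap as an open problem. The paper also leaves the frontier for group products undetermined.

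**Why numerical state is an obstacle.** The earlier proof translates each update into a Boolean formula whose size depends on the number of possible records. Retained addresses let this number grow from call to call, and they let a row choose among many source lists. We instead represent a record by one random polynomial for each of its possible values. Summing over values does not increase degree, so neither effect enters the bound.

**Main findings.**

1. **Numerical state saves at most a constant factor on parity.** Formula (1) holds without the payload assumption (Corollary 8). The lower bound allows arbitrary records and arbitrary local maps.
2. **A frontier for every symmetric function.** One parameter of the task, together with the three budgets, determines the optimal call order (Theorem 7). The result covers majority, all thresholds, and all modular counts.
3. **Matching bounds for growing head counts and ordered tasks.** We determine the effect of any number of heads up to $n$ (Theorem 9). Formula (1) also holds for every nontrivial finite group and, along an arithmetic progression of lengths, for every regular language outside $\mathsf{AC}^0$ (Theorem 10).

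**Scope and limitations.** All results concern heads that select a single source. Some symmetric functions change value only at Hamming weights within $o(n)$ of $0$ or $n$. For these, our frontier assumes a local encoder and the matching algorithm is randomized. The other frontiers allow contextual encoders and are attained by exact deterministic loops.

## 2 RELATED WORK

Table 1 compares our results with the closest bounds in the same model.

| Result | Task | Retained state | Budgets covered |
|---|---|---|---|
| Anonymous (2026), Thm. 8 | Parity | Finite payload | All $B,M,\kappa$ |
| Anonymous (2026), Cor. 6, Prop. 23 | Parity; groups of even order | $O(\log n)$ bits | Linear work, constant $\kappa$ |
| Anonymous (2026), Prop. 20 | Parity | $O(\log n)$ bits | No imbalance constraint |
| **This paper** | **Symmetric functions; all nontrivial finite groups** | **Unrestricted** | **All $B,M,\kappa$** |

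Table 1: Matching call bounds for hard-attention loops. The state column gives the class covered by the lower bound.

**Transformer expressivity.** Svete et al. (2026) characterize padded loops by circuit classes. Hsu (2026) and Rajaraman et al. (2026) prove precision-independent head lower bounds for one softmax layer. Softmax loops can compute parity in two calls (Xie et al., 2026), so hard attention is essential to the trade-off studied here.

**Parallel computation with large states.** Beame & Håstad (1989) prove an $\Omega(\log n/\log\log n)$ parity bound for concurrent-write machines with polynomially many processors and unlimited word size. Exact polynomials for state indicators appear in Dietzfelbinger et al. (1994) and, with adaptive reads, in Charikar et al. (2020). Exact degree can grow by a factor $q$ in one scan of $q$ sources, which is too much to yield (1).

**Constructions and lower-bound tools.** Probabilistic polynomials originate with Razborov (1987) and Smolensky (1987). Following Rossman & Srinivasan (2017), we reduce error afresh at every level, using the amplification of Kopparty & Srinivasan (2012). Jointly correct tuples of polynomials occur in Alman & Williams (2015) and Srinivasan et al. (2019). Our step is to combine these ideas so that selection and adaptive routing cost nothing in the alphabet size.

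We also use the encoder restriction of Hahn (2020) and Amiri et al. (2025). From Anonymous (2026) we take the query simulation of a head, truncated evaluation, and partial padding. Truth-table gates, carry-save addition, and hashing for small thresholds are classical; for the last, see Håstad et al. (1994).

## 3 THE COMPUTATIONAL MODEL

We use the loop model of Anonymous (2026), restated here. Logarithms have base two, and $|x|$ denotes Hamming weight.

### 3.1 ARCHITECTURE AND EXECUTION ASSUMPTIONS

**Input interface.** A deterministic hard-attention encoder, with fixed depth and head count, runs on the input positions. It supplies $O(n)$ frozen records and the initial records of $m$ rows. Each record combines constantly many encoder activations at fixed positions. Input-independent records may be added. We call the encoder *local* if each record depends on at most a fixed number of input bits, as with positionwise embeddings.

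**Stages and routing.** A call has at most $L=O(1)$ stages, and every row executes every stage. A row has at most $h$ heads per stage, where $h$ is fixed unless stated otherwise. Each head has a list of sources, its *bank*. Banks are determined by the row's record, constantly many designated controller records, input-independent metadata, and coins.

Scores and masks depend on these data and on the candidate source. A head selects the best eligible source under a fixed tie order, or returns a default if there is none. Halting and readout inspect constantly many designated records.

**Access charges.** A *gather* reads one source at a computed address, clamped to an interval, and has charge one. A *scan* is charged for every slot in its bank, masked slots included. Let $a_{si}$ be one plus the head charges of row $i$ at stage $s$. The imbalance cap $\kappa$ and the total work $C$ satisfy

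$$m\max_i a_{si}\le\kappa\sum_i a_{si},\qquad C\ge a_0\sum_{s,i}a_{si},\tag{2}$$

for a fixed $a_0>0$. Work also includes encoding, preparation, and local arithmetic. Drawing a random word counts as one operation.

**Definition 1 (Two classes of loops).** An *admitted* loop has one shared block of constant width, ReLU local maps, $O(\log n)$-bit records, and $O(n\log n)$ stored and program bits. An *unrestricted* loop obeys only the interface, routing, and charging rules above. Its records, scores, and local maps are arbitrary and may vary with the row and stage.

Neither class has a payload restriction. Our constructions are admitted loops, and our lower bounds hold for unrestricted loops.

### 3.2 BUDGETS AND OPTIMA

**Definition 2 (Optimal calls).** Fix $0<\delta<1/2$. A loop computes $f$ if it halts almost surely and errs with probability at most $\delta$ on each input. Let $\bar R$ and $\bar C$ be its expected calls and work, each maximized over inputs. Then $R^*(f;B,M,\kappa)$ is the infimum of $\bar R$ over admitted loops computing $f$ with $\bar C\le B$, $m\le M$, and imbalance at most $\kappa$.

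Throughout, $B\ge K_0n$ and $1\le\kappa\le M\le n$. The constant $K_0$, the architecture caps, and $n$ are sufficiently large.

## 4 HARD ATTENTION AND PROBABILISTIC DEGREE

The lower bounds use only the following description of a loop.

**Definition 3 (Selection program).** A selection program has finitely many frozen records and $m$ rows, together called *sources*. Each frozen or initial record depends on at most $c$ input bits, its *support*. At stage $s$, row $i$ acts as follows.

1. It reads a *context*: the preceding records of at most $d$ sources, whose identities depend only on $s$ and $i$.
2. The context determines $h$ sets of sources, the banks, and for each bank a total order on pairs (source, record).
3. Each head returns the greatest pair present in its bank, or a fixed symbol if the bank is empty.
4. The new record is a function of the context and the returned pairs.

After each stage $s\ge0$, a check on at most $d$ designated records decides whether to halt and what to answer. All rules are total and may depend on $s$ and $i$. A randomized program is a distribution over such programs. We treat $c,d\ge1$ as constants.

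An unrestricted loop with a local encoder becomes a selection program once its coins are fixed. Order the eligible pairs by score and tie priority, using the best slot of a repeated source. Put ineligible pairs at the bottom, and let the update replace an ineligible winner by the default. Extend the rules arbitrarily to unreached cases.

**Definition 4 (Degree of a record).** Let $Y$ map $\{0,1\}^N$ to any set. An *$\epsilon$-representation* of $Y$ is a random family $(P_v)$ of real polynomials, indexed by the values of $Y$, such that for every $x$,

$$\Pr\big[P_v(x)=\mathbf 1[Y(x)=v]\text{ for all }v\big]\ge1-\epsilon.$$

Write $\operatorname{pd}(Y)$ for the least degree bound of a $1/3$-representation.

The whole family must be correct at once. This requirement avoids any union bound over the alphabet.

**Theorem 5 (Degree growth).** *Suppose every bank at stage $s$ of a selection program has at most $q_s\ge1$ sources. Then every record $Y$ through stage $J$ satisfies*

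$$\operatorname{pd}(Y)\le c\prod_{s=1}^J\big(Ah^2\log^3(2q_s)\big),$$

*where $A$ depends only on $d$.*

The bound involves neither the number of rows nor the size of a record. Appendix A proves it and extends it to input-dependent bank sizes and stopping times.

## 5 WORK, CALLS, AND ROW-COST IMBALANCE

### 5.1 WHAT THE TASK CONTRIBUTES

**Definition 6 (Transition depth).** For a nonconstant symmetric function $f(x)=F(|x|)$ on $n$ bits, put

$$t(f)=\max\big\{\min\{k+1,\,n-k\}:F(k)\ne F(k+1)\big\}.$$

Thus $F$ is constant on $[t,n-t]$. Parity and majority have $t=\Theta(n)$. The threshold function $\mathbf 1[|x|\ge k]$ has $t=k$ for $1\le k\le n/2$.

### 5.2 THE OPTIMAL WORK–CALL TRADE-OFF

**Theorem 7 (Full-state frontier).** *Fix $\varepsilon>0$. Let $f$ be a nonconstant symmetric function and $t=t(f)$. Assume either that encoders are local or that $t\ge\varepsilon n$. Then*

$$R^*(f;B,M,\kappa)=\Theta\left(1+\frac tM+\frac{\log t}{\log(2+\log Q)}\right),\qquad Q=\min\left\{\frac{\kappa B}{t},\,M+t\right\}.$$

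*The lower bound holds for unrestricted loops. When $t\ge\varepsilon n$, an exact deterministic loop attains the upper bound. The constants are uniform in $f,n,B,M,\kappa$.*

The quantity $Q$ acts as the largest useful bank size. A loop must perform $\Omega(t)$ row updates. Its budgets then allow the most expensive row about $\kappa B/t$ slots in an average stage. Banks much larger than $M+t$ do not improve the call order. Appendix B proves the lower bound, and Appendix C gives the construction.

**Corollary 8 (Parity with full numerical state).** *Formula (1) is the optimal call count for parity and for majority, among admitted loops and among unrestricted loops. At $M=n$, $\kappa=1$, and $B=Kn\log n$ for fixed $K$, the optimum is $\Theta(\log n/\log\log\log n)$.*

Indeed, $t=\Theta(n)$ gives $Q=\Theta(\min\{\kappa B/n,n\})$, which turns Theorem 7 into (1). This answers the question in Appendix E.5 of Anonymous (2026). Table 2 lists further cases.

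| Transition depth $t$ | Work $B$ | Loop calls |
|---|---|---|
| $\Theta(n)$ | $K_0n$ | $\Theta(\log n)$ |
| $\Theta(n)$ | $n(\log n)^a$ | $\Theta(\log n/\log\log\log n)$ |
| $\Theta(n/(\log n)^a)$ | $K_0n$ | $\Theta(\log n/\log\log\log n)$ |
| $\Theta(n^\alpha)$ | $K_0n$ | $\Theta(\log n/\log\log n)$ |
| $\Theta(2^{(\log n)^\alpha})$ | $K_0n$ | $\Theta((\log n)^\alpha/\log\log n)$ |
| $\Theta((\log n)^a)$ | $K_0n$ | $\Theta(1)$ |

Table 2: Optima with a local encoder, $M=n$, $\kappa=1$, and fixed $a>0$, $0<\alpha<1$.

### 5.3 WHAT MORE HEADS BUY

Unlike width and precision, the head count moves the frontier. Let it grow while the width, block depth, and encoder caps stay fixed. Each head has constant dimension, and the projected outputs are summed as usual.

**Theorem 9 (Frontier with $h$ heads).** *Let $f$ be symmetric with $t(f)\ge\varepsilon n$. There is a constant $h_0$ such that, uniformly over head caps $h_0\le h\le n$, the optimal call count is*

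$$\Theta\left(1+\frac n{hM}+\frac{\log n}{\log(2h+\log Q)}\right).$$

*The lower bound holds for unrestricted loops, and exact deterministic loops attain it.*

In the last term, $h$ heads are worth as much as banks of size $2^h$. The proof is in Appendix D.1.

## 6 ORDERED TASKS ON THE SAME FRONTIER

The frontier also governs tasks in which input order matters. Letters are given by fixed-length binary codes, and constants may depend on the group or language.

**Theorem 10 (Groups and regular languages).**

*(i) For every fixed nontrivial finite group, formula (1) is the optimal call count for deciding whether a product of $n$ elements is the identity.*

*(ii) Every fixed regular language satisfies the upper bound in (1). If the language is outside $\mathsf{AC}^0$, the matching lower bound holds for all large lengths in some arithmetic progression.*

*The lower bounds hold for unrestricted loops, and the upper bounds are exact and deterministic.*

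Part (i) includes groups of odd order, which contain no copy of the parity group. The proof is in Appendix D.2.

## 7 DISCUSSION

For the tasks considered here, the optimal call order is set by the number of rows, the number of heads, and the affordable bank size. Records longer than $O(\log n)$ bits, stronger local maps, and untied weights do not improve it. For parity, the finite-payload construction of Anonymous (2026) is therefore optimal up to a constant factor among all unrestricted loops.

We have not determined the frontier for $t=o(n)$ with contextual encoders or with deterministic algorithms. Regular languages inside $\mathsf{AC}^0$ also remain to be classified. Our constants are large and have not been optimized.

## A PROBABILISTIC DEGREE OF SELECTION PROGRAMS

We use one standard fact (Beigel et al., 1991; Tarui, 1993; see Srinivasan et al., 2019, Lemma 7). For $q\ge1$ and $0<\epsilon<1/2$, there is a random real polynomial $\nu$ of degree $O(\log(2q)\log(2/\epsilon))$ such that

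$$\Pr\big[\nu(z)=\mathbf 1[z=0]\big]\ge1-\epsilon\qquad\text{for every }z\in\{0,1\}^q.\tag{3}$$

### A.1 ONE STAGE

**Lemma 11 (Closure properties).** *The following hold for functions on a common Boolean cube, with constants independent of their ranges.*

*(a) Fix $\epsilon_0<1/2$. An $\epsilon_0$-representation of degree $D$ yields an $\epsilon$-representation of degree $O(D\log(2/\epsilon))$.*

*(b) For any map $\phi$, $\operatorname{pd}(\phi(Y_1,\dots,Y_k))=O(k^2\max_j\operatorname{pd}(Y_j))$.*

*(c) If $Y(x)=Y_{U(x)}(x)$, then $\operatorname{pd}(Y)=O(\operatorname{pd}(U)+\max_u\operatorname{pd}(Y_u))$.*

*(d) If $Y(x)$ is the greatest of $(1,Y_1(x)),\dots,(q,Y_q(x))$ under a fixed total order $\succ$, then $\operatorname{pd}(Y)=O(\log^3(2q)\max_j\operatorname{pd}(Y_j))$.*

*Proof.* (a) Take an odd number $k=O(\log(2/\epsilon))$ of independent copies of the family. For each $v$, apply the multilinear majority polynomial to the $k$ copies of $P_v$. At a given $x$, more than half of the families are entirely correct, except with probability $\epsilon$.

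On that event, for every $v$, more than half of the arguments equal $\mathbf 1[Y(x)=v]$. Substituting them leaves a multilinear polynomial that is constant on the Boolean cube, and hence identically constant. The remaining arguments have no effect, even when they are not Boolean.

(b) Take $1/(3k)$-representations $(P^j_v)$ of the $Y_j$ and set

$$P_v=\sum_{\phi(v_1,\dots,v_k)=v}\ \prod_{j=1}^kP^j_{v_j}.$$

This family is correct whenever all $k$ families are. By (a), its degree is $O(k\log(2k)\max_j\operatorname{pd}(Y_j))$.

(c) Take $1/6$-representations $(S_u)$ of $U$ and $(P^u_v)$ of each $Y_u$, with $P^u_v=0$ if $Y_u$ never equals $v$. Set $P_v=\sum_uS_uP^u_v$. If $(S_u)$ is correct at $x$, all terms with $u\ne U(x)$ vanish. Only the single further family indexed by $U(x)$ must then be correct.

(d) Take $1/(6q)$-representations of the $Y_j$, and take $\nu$ from (3) with error $1/(6q)$. Define

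$$G_k^{j,v}=\sum_{v':\,(k,v')\succ(j,v)}P^k_{v'},\qquad P_{(j,v)}=P^j_v\cdot\nu\big(G^{j,v}_1,\dots,G^{j,v}_q\big).$$

Fix $x$. With probability at least $5/6$, all $q$ families are correct. Then $P_{(j,v)}(x)=0$ unless $v=Y_j(x)$. For each of the $q$ remaining pairs, the argument of $\nu$ is the Boolean vector recording which sources beat it. These $q$ vectors depend only on $x$, so $\nu$ is correct on all of them with probability at least $5/6$. When both events occur, the winner receives value one and every other pair receives zero.

Amplification contributes a factor $O(\log(2q))$ to the degree, and $\nu$ contributes $O(\log^2(2q))$. □

*Proof of Theorem 5.* Frozen and initial records have exact representations of degree $c$. Suppose all records before stage $s$ have $\operatorname{pd}\le D$, and fix a row. Its context $U$ has $\operatorname{pd}(U)=O(d^2D)$ by (b).

For each context value $u$, let $Y_u(x)$ be the result of running the update on input $x$ with the context replaced by $u$. The banks and orders are now fixed, so (d) and (b) give $\operatorname{pd}(Y_u)=O(h^2\log^3(2q_s)D)$. The actual new record is $Y_{U(x)}(x)$. Part (c) completes the induction. □

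### A.2 INPUT-DEPENDENT COSTS AND STOPPING

For a run on $x$, let $q_s(x)$ be the largest bank size at stage $s$, or one if all banks are empty.

**Lemma 12 (A total bank budget).** *Fix $\delta'<1/2$, and let $J,\bar q\ge1$. Suppose that on each input $x$, with probability at least $1-\delta'$, a randomized selection program halts at a stage $\tau\le J$, answers $f(x)$, and satisfies $\sum_{s\le\tau}q_s(x)\le J\bar q$. Then*

$$\operatorname{pd}(f)\le\big(h\log(8\bar q)\big)^{O(J)}.$$

*Proof.* Put $\lambda=\log(8\bar q)\ge3$ and fix the coins $\omega$. Let $\mathcal K$ be the set of positive integer vectors $(k_1,\dots,k_J)$ with sum at most $J\lambda$. Then

$$|\mathcal K|=\binom{\lfloor J\lambda\rfloor}{J}\le(e\lambda)^J.$$

**Truncated programs.** For each vector in $\mathcal K$, modify the program using a new record value $\bot$. At stage $s$, a row whose context contains $\bot$ uses empty banks and writes $\bot$. So does a row that requests a bank larger than $2^{k_s}$. Any other row keeps its banks and ranks all pairs $(j,\bot)$ highest. It writes $\bot$ if some head returns such a pair, and otherwise performs its original update.

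This is a selection program with banks of size at most $2^{k_s}$ at stage $s$. The AM–GM inequality gives $\prod_sk_s\le\lambda^J$. By Theorem 5, all its records have $\operatorname{pd}\le c(8Ah^2\lambda^3)^J$. By induction on stages, each record is either $\bot$ or the true record.

**Combining the truncations.** Say that a truncation *accepts* if its checks give a first halt by stage $J$ with answer one, and no check up to that halt reads $\bot$. Acceptance implies that the original program answers one.

Let $g_\omega(x)$ indicate that some truncation accepts. This is a function of at most $d(J+1)|\mathcal K|$ records. Lemma 11(b) gives $\operatorname{pd}(g_\omega)\le(h\lambda)^{O(J)}$.

Now consider a run meeting the three conditions of the lemma. Set $q_s=q_s(x)$ for $s\le\tau$ and $q_s=1$ afterwards, and let $k_s=\lceil\log(2q_s)\rceil$. Since $\sum_sq_s\le2J\bar q$, concavity gives

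$$\sum_sk_s\le\sum_s\log(4q_s)\le J\lambda.$$

The corresponding truncation writes no $\bot$ through stage $\tau$. Hence $g_\omega(x)=f(x)$ on this run.

Finally, draw $\omega$ and then a representation of $g_\omega$ with error $(1/2-\delta')/2$. This represents $f$ with a fixed error below $1/2$. Apply Lemma 11(a). □

### A.3 SYMMETRIC FUNCTIONS WITH A CENTRAL TRANSITION

Call $f(x)=F(|x|)$ on $N$ bits *central* if $N$ is odd and $F((N-1)/2)\ne F((N+1)/2)$. Up to logarithmic factors, the next bound is due to Srinivasan et al. (2019, Theorem 4). We include a short proof using their periodicity approach, which goes back to Lu (2001).

**Lemma 13 (Degree of a central function).** *Every central function satisfies $\operatorname{pd}(f)=\Omega(\sqrt N/\log^3N)$.*

*Proof.* Put $r=\lfloor N/4\rfloor$. For $0\le j\le r$, define the window $V_j=(F(j+s))_{s=0}^{N-r}$. We claim that some root of unity $\zeta\ne1$ satisfies $\zeta^j=\zeta^{j'}$ whenever $V_j=V_{j'}$.

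If the windows are distinct, take $\zeta=-1$. Otherwise, each difference $j'-j>0$ with $V_j=V_{j'}$ is a period of the word $F(r)\cdots F(N-r)$. A word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$ (Fine & Wilf, 1965). Our word has length greater than $2r$, so the greatest common divisor $p$ of all these differences is a period. The word is nonconstant, so $p\ge2$. Take $\zeta=e^{2\pi i/p}$.

For $y\in\{0,1\}^r$, each function $F(|y|+s)$ is a restriction of $f$. Represent each with error $1/(16(N+1))$. For every distinct window $V_j$, test whether $V_{|y|}=V_j$ by applying (3), with the same error, to the coordinatewise disagreements. Sum these tests with coefficients $\zeta^j$.

The result has degree $D=O(\operatorname{pd}(f)\log^3N)$ and equals $\zeta^{|y|}$ with probability at least $7/8$. Some fixed outcome $P$ is therefore correct on a set $X$ with $|X|\ge\frac78 2^r$.

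We finish with Smolensky's dimension argument. Both $z_i=\zeta^{y_i}$ and $z_i^{-1}$ are affine in $y_i$, and the monomials $\prod_{i\in S}z_i$ span all complex functions on the cube. On $X$, a monomial with $|S|>r/2$ equals $P\prod_{i\notin S}z_i^{-1}$. Every function on $X$ thus has degree at most $r/2+D$, so

$$\frac78\,2^r\le\sum_{j\le r/2+D}\binom rj\le2^r\left(\frac12+O\Big(\frac{D+1}{\sqrt r}\Big)\right).$$

Hence $D=\Omega(\sqrt r)$. □

## B LOWER BOUNDS FOR LOOP CALLS

### B.1 MAKING A CONTEXTUAL ENCODER LOCAL

The following is the restriction lemma of Hahn (2020) and Amiri et al. (2025). We prove it in a form that covers adaptive banks.

**Lemma 14 (Encoder restriction).** *Fix $\gamma>0$. Consider a deterministic selection program on $n$ bits with $O(n)$ sources and constantly many stages and heads. Some restriction of at most $\gamma n$ bits makes every record depend on $O(1)$ free bits.*

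*Proof.* It suffices to treat one stage while fixing at most $3\theta n$ bits, for an arbitrarily small constant $\theta$. Suppose the preceding records have supports of size at most $c$.

First fix every bit lying in more than $\Delta$ supports. For a large constant $\Delta$, this fixes at most $\theta n$ bits.

A *request* consists of a row, a head, and one of the at most $2^{cd}$ values of its context. There are $O(n)$ requests. Rank the sources in a request's bank by the greatest pair each can attain, and call the first $K$ of them *leading*. If a leading source is forced to its greatest pair, no other source outside the leading ones can win.

Next fix each free bit independently with probability $\theta$, to a uniform value. If a bank has more than $K$ sources, at least $K/(c\Delta+1)$ leading sources have pairwise disjoint supports. Each of these is forced to its greatest pair with probability at least $(\theta/2)^c$, independently. Call the request *bad* if none is. For a large constant $K$, the expected number of bad requests is at most $\theta n/c$.

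Treat the bad requests in turn. For each, fix at most $c$ bits to force the greatest pair that is still attainable. This makes its output constant.

The last two steps fix at most $2\theta n$ bits in expectation, so some outcome fixes no more than that. Every request now depends on at most $cK$ bits. Every new record depends on at most $cd+2^{cd}hcK$ bits. □

### B.2 THE NUMBER OF ROW UPDATES

We adapt the query simulation of Anonymous (2026, Lemma 12) to inputs of fixed weight.

**Lemma 15 (Update volume).** *Fix $\delta'<1/2$. Suppose a randomized selection program with $m$ rows and at most $J\ge1$ stages computes a central function on $N$ bits with error at most $\delta'$. Then $hmJ=\Omega(N)$.*

*Proof.* Put $\gamma=(1-2\delta')/6$. Draw $x$ uniformly with weight $(N-1)/2$. Obtain $x'$ by flipping a uniformly chosen zero of $x$. With the same coins on both inputs, the two answers differ with probability at least $1-2\delta'=6\gamma$.

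Fix the coins and simulate the run on $x$ by revealing supports one at a time. Abort before any step that would bring the number of revealed bits above $\gamma N$. Begin with the supports of all initial rows. Reveal the support of a frozen record whenever a context or a check uses it.

Inductively, all preceding row records are known. To evaluate a head, choose the greatest pair attainable on the current subcube, together with an assignment to its support that attains it. Reveal that support. If the assignment occurs, this pair wins on the whole remaining subcube. Otherwise repeat.

While at most $N/6$ bits are revealed, a fresh bit takes either value with conditional probability at least $1/4$, for large $N$. Each attempt therefore succeeds with probability at least $4^{-c}$. The expected number of revealed bits is at most

$$cm+cd(J+1)+mJ(cd+hc4^c)=O(hmJ).$$

If the simulation finishes without revealing the flipped bit, the two answers agree. The flipped bit is revealed with probability at most $2\gamma$. The simulation must therefore abort with probability at least $4\gamma$. An aborted run has revealed more than $\gamma N-c$ bits, so $4\gamma(\gamma N-c)=O(hmJ)$. □

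### B.3 THE JOINT LOWER BOUND

**Theorem 16 (Lower bound for unrestricted loops).** *Let $f$ be a nonconstant symmetric function of $x\in\{0,1\}^n$, and let $t=t(f)$. Suppose an unrestricted loop computes $f(x)$ from $O(n)$ raw input bits, each a constant or a literal in $x$. Assume that its encoder is local or that $t\ge\varepsilon n$. If it has at most $h$ heads, at most $M$ rows, imbalance at most $\kappa$, and $\bar C\le B$ with $B\ge2n$, then*

$$\bar R=\Omega\left(1+\frac t{hM}+\frac{\log t}{\log(2h+\log Q)}\right),\qquad Q=\min\{\kappa B/t,\,M+t\}.$$

*The constant is independent of $h$.*

*Proof.* Choose $k$ with $F(k)\ne F(k+1)$ and $\min\{k+1,n-k\}=t$. If the encoder is not local, apply Lemma 14 to it, fixing at most $\varepsilon n/2\le t/2$ bits.

In either case we obtain a randomized selection program on $n'\ge n/2$ free bits. The chosen transition now lies at some weight $k'$ with

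$$t'=\min\{k'+1,\,n'-k'\}\in[t/2,t].$$

**The constant term.** Some input of weight $k'$ or $k'+1$ has at least $n'/2$ sensitive coordinates. The initial check depends on at most $cd$ bits. Flipping a random sensitive coordinate shows that, on this input,

$$1-2\delta\le\Pr[R\ge1]+2cd/n'.$$

Thus $\bar R=\Omega(1)$. This proves the theorem for bounded $t$, so assume that $t$ is large.

**A central restriction.** Fix $k'+1-t'$ further bits to one and $n'-k'-t'$ to zero. The remaining function is central on $N=2t'-1=\Theta(t)$ bits.

Merge all frozen sources with the same support $S$ into one source holding $x_S$. In each bank, rank a value of the merged source by the best original pair that it produces. The update can recover the original winner from the context and $x_S$. No bank grows, and every bank now has at most $m+(N+1)^c$ sources.

**Expected budgets.** Put

$$\eta=(1/2-\delta)/3,\qquad\delta'=\delta+2\eta<1/2,\qquad J=L\lceil\bar R/\eta\rceil=O(\bar R).$$

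By Markov's inequality, on each input the loop is correct, halts within $J$ stages, and uses work at most $B/\eta$, with probability at least $1-\delta'$. Stopping it at stage $J$ and applying Lemma 15 gives

$$hmJ=\Omega(t).\tag{4}$$

This proves the second term.

**The degree bound.** By (2), every run satisfies $\sum_sq_s(x)\le\kappa C/(a_0m)$. Lemma 12 therefore applies with

$$\bar q=\max\left\{1,\ \min\left\{\frac{\kappa B}{a_0\eta mJ},\ m+(N+1)^c\right\}\right\}.$$

By (4), the first entry of the minimum is $O(h\kappa B/t)$. The second is $(M+t)^{O(1)}$. Since $Q\ge2$, we obtain $\log(8\bar q)=O(\log(2h)+\log Q)$.

Lemmas 12 and 13 now give

$$\log t=O\big(J\log(h\log(8\bar q))\big)=O\big(\bar R\log(2h+\log Q)\big),$$

which proves the third term. □

For fixed $h$, this is the lower bound of Theorem 7.

## C MATCHING CONSTRUCTION FOR THE FRONTIER

All constructions use a positionwise encoder and constantly many integer registers of magnitude $n^{O(1)}$. As in Anonymous (2026, Appendix C), comparisons and conditional assignments follow from two identities:

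$$\mathbf 1[y\ge0]=\operatorname{ReLU}(y+1)-\operatorname{ReLU}(y),\qquad sy=\operatorname{ReLU}(y)-\operatorname{ReLU}(y-Vs).$$

The first holds for integers $y$, and the second for a bit $s$ and $0\le y\le V$. Any fixed sequence of additions, comparisons, conditional assignments, gathers, and scans therefore fits in one admitted block.

Role flags and a clock select which results a row keeps. The output row halts at a fixed clock value. Lookup tables are input-independent frozen records, and their preparation is charged.

### C.1 EVALUATING AN INTEGER NETWORK

A *network* is an acyclic graph whose nodes hold integers in $[0,n^2]$. Apart from inputs, it has three kinds of nodes:

- An *arithmetic node* clips $a\pm y_1\pm y_2$ to $[0,a']$. The constants $a,a'$ belong to the node, and operands may be omitted.
- A *lookup node* returns entry $y_1$ of a table.
- A *maximum node* returns the largest value among its children.

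The *size* of a network counts its nodes and edges.

**Lemma 17 (Network evaluation).** *Suppose a network has size at most $m\le n$, depth $D$, fan-in at most $q\le n$, and $O(n)$ table entries. An admitted block on $m$ rows evaluates it within $D$ calls after its inputs become constant. Each call has imbalance at most $\kappa$ and work $O(m(1+q/\kappa))$.*

*Proof.* Assign one row to each node. In every call, each row gathers two operands, gathers one table entry, and performs one scan with score equal to the source's value. A maximum node scans its children, and every other row scans a zero record. The role flag selects the result to keep. Clipping and address clamping keep transient values in range. Correctness follows by induction on depth.

Apply the partial padding of Anonymous (2026, Lemma 16): extend every scan to at least $\lceil q/\kappa\rceil$ slots with masked dummies. Scan lengths then lie between $q/\kappa$ and $q$, and all other charges are equal across rows. The imbalance is at most $\kappa$. There are $O(m)$ live slots and at most $m\lceil q/\kappa\rceil$ dummy slots. Dummy ranges are stored as intervals, so storage is $O(n)$ words. □

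**Truth-table gates.** Any integer-valued function $T:\{0,1\}^k\to[0,n^2]$ has a network of depth four, size $O(k2^k)$, and fan-in at most $2^k$. First compute the negated bits. For each pattern $a$, take the maximum of the $k$ literals that contradict $a$. A two-entry lookup sends zero to $T(a)$ and one to zero. Finally, take the maximum over all patterns.

**Lemma 18 (Wide addition).** *Let $b\ge2^{10}$, $t\ge2$, $1\le U\le t^3$, and $Ut\le n^2$. There is a network that maps $U$ integers in $[0,t]$ to their sum clipped at $t$. It has size $S=O(U4^b\log t)$, fan-in at most $2^b$, depth $O(1+\log t/\log b)$, and $O(t+S)$ table entries.*

*Proof.* Two shared tables with $t+1$ entries split an integer into the upper and lower halves of its binary expansion. Shared tables with $O(\sqrt t\log t)$ entries in total then extract its bits. Put $W=\lceil\log(Ut+1)\rceil=O(\log t)$ and $a=\lceil\log(b+1)\rceil$. Note that $2a\le\sqrt b$.

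In one round, split the current numbers into groups of at most $b$. In each group, compute the $a$ bits of every column sum with truth-table gates. Place bit $i$ of the sum of column $j$ at position $i+j$ of the $i$th new number, counting from zero. The group is thereby replaced by $a$ numbers with the same total. Positions $W$ and above hold zeros, because the total is below $2^W$.

While more than $b$ numbers remain, a round multiplies their count by at most $2a/b\le b^{-1/2}$. After $O(1+\log t/\log b)$ rounds, at most $a$ numbers remain. The rounds use $O((U+b)W)$ gates, each of size $O(b2^b)$.

If $aW\le b$, one more gate returns the clipped sum. Otherwise $\sqrt b<W$, so $b=O(\log^2t)$. Convert each remaining bit to its weight by a lookup, and add the weights in a binary tree of clipped additions. This tree has depth $O(\log(aW))=O(1+\log t/\log b)$. □

All these networks and tables can be written down in time linear in their size.

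### C.2 LOADING A SPARSE INPUT

To reach the capacity term $t/M$, a row must skip zeros quickly, and the ones must be shared evenly among rows. A single random partition can overload some rows. We use a second phase that divides each overloaded row's input among its neighbors.

**Lemma 19 (Two-phase loading).** *Let $t\le n$ be sufficiently large, and let $u\le t\log\log t/\log t$ be a power of two. In $O(t/u)$ calls, $u$ rows can compute integers $y_1,\dots,y_u\in[0,t]$ such that*

$$\min\Big\{\sum_iy_i,\ t\Big\}=\min\{|x|,t\}\tag{5}$$

*with probability at least $1-1/t$. Every row scans $w=\lceil n/t\rceil$ slots per call, and preparation costs $O(n)$. For $u=1$, the procedure is deterministic and exact for every $1\le t\le n$.*

*Proof.*

**Counting one list.** Consider an increasing list of input positions, followed by a sentinel with position $n+1$ and bit zero. Give position $p$ the score $p$ if its bit is zero, and $2n+2-p$ if its bit is one.

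A row scans the next $w$ entries after its cursor, padded with masked slots if necessary. The winner is the first one in this window, or the last entry if the window contains no one. The row adds the winner's bit to its count and moves its cursor to the winner. It has finished when the sentinel wins.

Give input position $p$ the *weight* $\max\{x_p,1/w\}\in[0,1]$. Every call but the last consumes a one or $w$ zeros. A list of total weight $Z$ therefore takes at most $Z+1$ calls. If $|x|<t$, the whole input has weight at most $2t$.

For $u=1$, run on the whole input for $2t+1$ calls. Report the count clipped at $t$, or report $t$ if unfinished. This satisfies (5).

**Two phases.** For $u>1$, put $\ell=\lceil24t/u\rceil$. Let $G_0$ be the power of two in $[\sqrt{\log t},2\sqrt{\log t})$, and put $G=\min\{u,G_0\}\le\ell$. Divide the rows into groups of $G$.

Assign each input position independently to a uniform *cell* $(i,j)\in[u]\times[G]$, and store each cell as an increasing linked list. These lists depend only on the coins. They take $O(n+uG)=O(n)$ words and operations. A bank is determined by a cell and a cursor, so the routing rule is respected.

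1. For $\ell+G$ calls, row $i$ counts cells $(i,1),\dots,(i,G)$ in turn. If it does not finish, it raises a flag and resets its count to zero.
2. For $\ell+2G$ calls, the $j$th row of each group gathers the flags of its group one at a time. For each flagged row $i$, it counts cell $(i,j)$ and adds the result to its own count.

A row that does not finish the second phase reports $t$. Every other row reports its count clipped at $t$. If all rows finish the second phase, every input position contributes exactly once. Thus (5) always holds when $|x|\ge t$. For $|x|<t$, it remains to show that all rows finish with high probability.

**Overload probabilities.** A sum $X$ of independent $[0,1]$ variables satisfies $\Pr[X\ge y]\le(e\,\mathbb EX/y)^y$. The cells of one row have expected total weight at most $2t/u\le\ell/12$. A row is flagged only if this weight exceeds $\ell$.

If $u<G_0$, the probability that any row is flagged is at most $u2^{-\ell}\le1/t$.

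Otherwise $G=G_0$. Put $k=\lceil\log\log t\rceil\le G$, and recall that $\ell\ge24\log t/\log\log t$. Any $k$ specified rows are all flagged with probability at most

$$(e/12)^{k\ell}\le t^{-24}.$$

Any $k$ specified cells have total weight at least $\ell$ with probability at most

$$(k/G)^\ell\le(\log t)^{-\ell/3}\le t^{-8}.$$

Take a union bound over sets of $k$ rows in one group, and over sets of $k$ cells in one group with a common second index. Each family has at most $uG^k\le t^2$ members.

Except with probability $2t^{-6}$, every group has fewer than $k$ flags and every row receives weight below $\ell$ in the second phase. A row then needs $G$ calls to read the flags and at most $\ell+G$ calls to count. All rows finish. □

### C.3 PROOF OF THE UPPER BOUND IN THEOREM 7

It suffices to compute $y=\min\{|x|,t\}$ and $y'=\min\{n-|x|,t\}$. Since $2t\le n+1$, at most one of them is below $t$. If one is, it determines $|x|$. If neither is, then $f(x)=F(t)$. One lookup at address $t+y-y'$ therefore gives the answer.

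We compute $y$ and $y'$ by two copies of the same procedure. Let $t_0$ and $M_0$ be large constants, with $2/t_0\le\delta$.

**Bounded $t$ or $M$.** If $t<t_0$ or $M<M_0$, one row runs both copies of the case $u=1$ of Lemma 19. This takes $O(t)=O(1+t/M)$ calls and $O(n)$ work. From now on, assume $t\ge t_0$ and $M\ge M_0$.

**The case $M\le t^{16}$.** For a constant $K_1$ chosen below, put

$$b=\left\lfloor\min\left\{\sqrt{\log t},\ \log\frac{\kappa B}{K_1t}\right\}\right\rfloor,\qquad\rho=\frac{\log t}{\log b}.\tag{6}$$

Taking $t_0$ and $K_0/K_1$ large ensures $b\ge2^{10}$. We have both $\log Q=O(\log t)$ and $\log Q\le\log(\kappa B/t)$. Hence $\log b=\Omega(\log(2+\log Q))$, whichever term defines $b$. Also $\rho\ge2\log t/\log\log t$.

Let $u$ be the largest power of two not exceeding $\min\{M/M_0,t/\rho\}$. Load $u$ counts by Lemma 19. Add them in pairs, clipping at $t$, for $r=\lceil2b+\log\log t\rceil$ levels or until one number remains. If several remain, apply Lemma 18 with $U=u/2^r$.

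That adder has size $O(U4^b\log t)=O(u)$. The whole network, including both copies and the final lookup, therefore has size at most $M_0u$ for an absolute constant. This fixes $M_0$. The depth is $O(r+\rho)=O(\rho)$, since $r=O(\sqrt{\log t})$.

Evaluate the network by Lemma 17 on $m=M_0u\le M$ rows. The loader occupies separate stages of the same block. In those stages, idle rows scan dummy banks of the same length, so the imbalance is one.

The call count is

$$O(t/u+\rho)=O(t/u)=O(t/M+\rho).$$

Each call costs $O(u(n/t+2^b/\kappa))$. Including preparation, for an absolute constant $A$,

$$C\le A\big(n+t2^b/\kappa\big)\le An+AB/K_1.$$

This is at most $B$ once $K_1\ge2A$ and $K_0\ge2A$.

**The case $M>t^{16}$.** Put $z=\lfloor M^{1/3}\rfloor\ge t^5$ and $b=\lfloor(\log z)/10\rfloor\ge2^{10}$. Let $U$ be the power of two in $(t^3/2,t^3]$.

Hash the positions independently into $U$ buckets. A fixed set of $\min\{|x|,t\}$ ones has a collision with probability at most $\binom t2/U\le1/t$. Without such a collision, the number of buckets containing a one, clipped at $t$, equals $y$.

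Cut the buckets into at most $2z$ pieces, each with at most $\lceil n/z\rceil$ positions. In the first call, one row per piece scans for the maximum bit. Every row pads this scan to $\lceil n/z\rceil$ slots. In later calls, this head has one dummy slot in every row.

One maximum node per bucket combines its pieces, and Lemma 18 adds the $U$ resulting bits. The network has size and fan-in $O(z+t^3z^{1/5}\log t)=O(z)$. Evaluate it with imbalance one on $O(z)\le M$ rows.

The work is $O(n+z^2\log t)=O(n)$, and the call count is $O(1+\log t/\log\log M)$. Since $Q\le2M$, this is within the claimed bound.

**Exact computation when $t\ge\varepsilon n$.** Replace $t$ by $n$ in (6) and in the construction that follows it. Replace the loader by one in which each row counts a contiguous block of $\lceil n/u\rceil$ bits, one gather per call, with the input padded by zeros. If $M<M_0$, use a single row.

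The loop computes $|x|$ exactly and looks up $F(|x|)$. Replacing $t$ by $n$ changes the bound of Theorem 7 by only a constant factor.

In every case, the records, tables, and lists occupy $O(n)$ words. The loops are therefore admitted. □

## D GROWING HEAD COUNTS AND ORDERED TASKS

In this appendix, $b$ is given by (6) with $t$ replaced by $n$. The constants $K_1$ and $K_0$ are enlarged as needed.

### D.1 PROOF OF THEOREM 9

The lower bound is Theorem 16. For the upper bound, put $\rho=\log n/\log\max\{h,b\}$. Then $\rho=O(\log n/\log(2h+\log Q))$. Let $u$ be the largest power of two not exceeding

$$\max\big\{1,\ \min\{M/M_0,\ n/(h\rho)\}\big\}.$$

Since $h\rho\le h\log n/\log h=O(n)$, we have $uh\rho=O(n)$.

Each of $u$ rows counts a contiguous block of the zero-padded input. In one call, its $h$ heads gather $h$ consecutive bits, and the output projection adds them. Loading takes $\lceil n/(uh)\rceil$ calls. If $u=1$, a single row already holds $|x|$. Otherwise we combine the counts in one of two ways.

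- If $h\le b$, use the addition network that follows (6).
- If $h>b$, number the rows from $0$ and keep an extra row $u$ equal to zero. In each call, row $i<u$ replaces its value by the sum of rows $hi,\dots,hi+h-1$, with addresses clamped to $u$. After $\lceil\log u/\log h\rceil$ calls, row $0$ holds the total.

Either way, $O(\rho)$ further calls and a lookup give $f(x)$. The total number of calls is $O(n/(uh))=O(n/(hM)+\rho)$. Each call costs $O(u(h+2^b/\kappa))$, so the work is $O(n+n2^b/\kappa)\le B$. The added gathers are equal across rows, and their parameters occupy $O(h)$ words. □

### D.2 PROOF OF THEOREM 10

**Upper bounds.** Both tasks reduce to an ordered product in a fixed finite monoid, followed by a lookup. Encode monoid elements with $\sigma=O(1)$ bits, and take $K_0$ and $n$ large enough that $b\ge4\sigma^2$. Lookups and one truth-table gate multiply $k$ elements in constant depth and size $O(k2^{\sigma k})$.

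Choose $\rho$ and $u$ as after (6), with $t=n$; use one row if $M<M_0$. Pad the input with identities. Each row multiplies a contiguous block of $\lceil n/u\rceil$ letters, one letter per call.

Multiply adjacent pairs for $2b$ levels, or until one element remains. Finish with an order-preserving tree of arity $\lfloor b/\sigma\rfloor$. This last tree has at most $u/4^b$ gates, each of size $O(b2^b)$.

The network has size $O(u)$, fan-in at most $2^b$, and depth $O(b+\log n/\log b)=O(\rho)$. The accounting of Appendix C.3 applies, with $M_0$ depending on the monoid, and gives the upper bound in (1).

**Lower bound for groups.** Choose an element $a$ of order $p\ge2$, and let the $j$th input element be $a^{x_j}$. Each raw bit is then a constant or a literal in $x$. The product is the identity exactly when $p$ divides $|x|$. This symmetric function has transition depth $n/2-O(1)$, so Theorem 16 gives the lower bound in (1).

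**Lower bound for languages.** Barrington et al. (1992) show that a regular language is in $\mathsf{AC}^0$ exactly when, for every $k\ge1$, the syntactic images of the words of length $k$ contain no nontrivial group.

For a language outside $\mathsf{AC}^0$, there are consequently words $v_0,v_1$ of a common length $k$ whose images are the identity of a group and another element of that group, of order $p\ge2$. These images are distinct. Hence some words $\alpha,\beta$ put exactly one of $\alpha v_0\beta$ and $\alpha v_1\beta$ in the language.

Membership of $\alpha v_{x_1}\cdots v_{x_N}\beta$ depends only on $|x|\bmod p$, and it differs at residues zero and one. It is therefore a symmetric function of $x$ with transition depth $N/2-O(1)$. Every raw bit is again a constant or a literal. Theorem 16 gives the lower bound in (1) at all large lengths $n=kN+|\alpha|+|\beta|$. □
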